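\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bp}{\bar{p}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

{\LARGE\noindent\textbf{Convolutional neural networks with cross-entropy loss attain the minimax risk for every margin distribution in the hierarchical max-pooling model}\par}
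\vspace{0.5cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kohler and Langer bounded the excess risk of convolutional neural networks (CNNs) trained with cross-entropy loss in the $(p,C)$-smooth hierarchical max-pooling model. Their exponent is at most $1/8$ in general, and at most $1/4$ if most images have an almost certain label. We replace their two rates by $n^{-p/(2p+4)}$ and $n^{-(3p+4)/(4p+8)}$ and prove that both are optimal. More generally, we determine the minimax excess risk for every prescribed distribution of the margin $|2\eta(\bX)-1|$, where $\eta$ is the a posteriori probability. One CNN classifier, built from cross-entropy minimizers, attains this risk without knowing the margin distribution or any parameter of the model, even under instance-dependent label noise. Upper and lower bounds differ by a constant which is independent of the sample size, the image size and the margin distribution.
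\end{abstract}

\section{Introduction}
Convolutional neural networks (CNNs) for image classification are usually fitted with the cross-entropy loss, and in many applications most images can be labelled with little doubt. It is therefore natural to ask how well cross-entropy training can perform, and how much it gains when doubtful images are rare. \cite{KL25} studied both questions for $d_1\times d_2$ images whose a posteriori probability $\eta$ follows a $(p,C)$-smooth hierarchical max-pooling model with $p\geq1$. Their Theorem 1 bounds the expected excess risk of a cross-entropy minimizer by multiples of
\begin{equation}\label{old}
(\log n)\cdot n^{-\min\{\frac{p}{4p+8},\frac18\}}
\qquad\text{and}\qquad
(\log n)^2\cdot n^{-\min\{\frac{p}{2p+4},\frac14\}}.
\end{equation}
The second bound requires $\eta$ to be close to zero or one outside a set of probability $n^{-1/2}$ (Assumption \ref{ass2} below). The constants depend on $d_1$ and $d_2$. \cite{KKS24} obtained the same exponents for stochastic gradient descent.

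Later work on the cross-entropy loss has concentrated on estimating $\eta$ in Kullback--Leibler or Hellinger distance, see \cite{BSH22} and \cite{YT24}. For fully connected networks, \cite{ZSZ24} found the optimal rate of the excess cross-entropy up to logarithms. In the present model it yields the excess risk $((\log n)^5/n)^{p/(2p+8)}$. Faster rates are known for other losses. Least squares CNNs achieve $n^{-p/(2p+4)}$ up to factors logarithmic in $n$ and $d_1d_2$ \citep{KKW22}. For a compositional class which contains our model, \cite{ZSZ25} determined the minimax rate under Tsybakov's noise condition, extending \cite{AT07}. They showed that fully connected networks with hinge loss and known parameters attain it up to logarithms, and they pointed out that the logistic loss may fail to do so. None of these results gives the optimal rate under Assumption \ref{ass2}, which implies no Tsybakov condition with a positive exponent and fixed constants.

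In this paper we dispense with noise conditions altogether. Let $\mu$ be the distribution of the margin $|2\eta(\bX)-1|$. We show that for every $\mu$ the minimax excess risk among all distributions in the model with exactly this margin distribution is, for $p\geq1$ and up to a constant factor,
\[
\sup_{0<t\leq1}\ \min\left\{\int_{[0,t]}r\,\mu(dr),\ \frac{1}{n\,t^{1+4/p}}\right\}.
\]
The constant does not depend on $\mu$, $n$, $d_1$ or $d_2$. A single CNN classifier attains this risk for all $\mu$ and all parameters of the model. The result extends to $p<1$ and to label noise which makes $\eta$ discontinuous. For the two settings of \eqref{old} we obtain the optimal rates $n^{-p/(2p+4)}$ and $n^{-(3p+4)/(4p+8)}$, and here a plain cross-entropy minimizer already suffices. The first exponent was known for other losses. To our knowledge the second exponent, the formula for general $\mu$ and its adaptive attainment are new. Minimax rates for general upper envelopes of the margin distribution are known for finite classes in online denoising \citep{WGS}.

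Our approach has two ingredients. First, we bound the output of the network by some $\beta\leq1$ instead of a multiple of $\log n$, and compare the network with the truncated log-odds. Accuracy is then needed only where the margin is at most of order $\beta$. Truncated log-odds also appear in \cite{SJLH21}, and clipping of logits was proposed against label noise by \cite{Wei23}. Second, we combine the networks for different $\beta$ by letting each of them overrule the finer ones where it is confident, subject to a test. This is related to the use of abstention in \cite{BZ21} and to the decision lists of \cite{TH22} and \cite{HWX26}.

\section{Problem Setting}
\subsection{Image classification}
Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent and identically distributed with values in $[0,1]^{d_1\times d_2}\times\{-1,1\}$. Set
\[
\eta(\bx)=\PROB\{Y=1|\bX=\bx\},\qquad f^*=2\eta-1,\qquad \Delta=|f^*|.
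\]
We call the law $\mu$ of $\Delta(\bX)$ the \textit{margin distribution} and put
\[
A_\mu(t)=\int_{[0,t]}r\,\mu(dr).
\]
Inside expectations we often omit the argument $\bX$. Let $\sgn z=1$ for $z>0$ and $\sgn z=-1$ otherwise. The \textit{excess risk} of a real-valued function $f$ is
\[
\E(f,f^*)=\PROB\{\sgn f(\bX)\neq Y\}-\PROB\{\sgn f^*(\bX)\neq Y\}
=\EXP\{\Delta\cdot\one_{\{\sgn f\neq\sgn f^*\}}\}.
\]
The cross-entropy loss $\varphi(z)=\log(1+e^{-z})$ defines the risks
\[
\E^\varphi(f)=\EXP\{\varphi(Yf(\bX))\},\qquad \E_n^\varphi(f)=\frac1n\sum_{i=1}^n\varphi(Y_if(\bX_i)).
\]
The first is minimized by the log-odds $f_\varphi^*=\log(\eta/(1-\eta))\in[-\infty,\infty]$. Since $f^*=\tanh(f_\varphi^*/2)$, we have
\begin{equation}\label{logit}
|f_\varphi^*|\geq2\Delta,\qquad\text{and}\qquad |f_\varphi^*|\leq\tfrac83\Delta\quad\text{if }\Delta\leq\tfrac12 .
\end{equation}
Truncation and soft thresholding are denoted by
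\[
T_\beta z=\max\{-\beta,\min\{z,\beta\}\},\qquad S_\beta z=z-T_\beta z .
\]
Our target is $f_\beta^*=T_\beta f_\varphi^*$, and we measure the distance from it by
\[
D_\beta(f)=\E^\varphi(f)-\E^\varphi(f_\beta^*).
\]
The first lemma shows what this quantity controls.

\begin{lemma}\label{le1}
Let $0<\beta\leq1$, let $f$ be measurable with $|f|\leq\beta$, and write $D=D_\beta(f)$. Then
\begin{align*}
\textbf{a)}\quad&\EXP\{(f-f_\beta^*)^2\}\leq12D,\\
\textbf{b)}\quad&\EXP\{\Delta\cdot\one_{\{f\cdot\sgn f^*\leq\beta/2\}}\}\leq A_\mu(\beta)+24D/\beta,\\
\textbf{c)}\quad&\EXP\{\one_{\{|f|>\beta/4\}}\cdot(\beta/16-f^*\cdot\sgn f)_+\}\leq972D/\beta,\\
\textbf{d)}\quad&\E(f,f^*)\leq\sqrt{3D\cdot\PROB\{\Delta<\beta/2\}}+24D/\beta .
\end{align*}
\end{lemma}
If $D$ is small, then by b) the function $f$ is confident and correct on most images with a large margin, and by c) it is rarely confident without reason. All proofs are in the appendix.

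\subsection{Hierarchical max-pooling model}
The model is due to \cite{KKW22}.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. A function $g:\R^4\to\R$ is \textbf{$(p,C)$-smooth} if it is $q$ times differentiable and $|\partial^\alpha g(\by)-\partial^\alpha g(\bz)|\leq C\|\by-\bz\|^s$ for all $\by,\bz\in\R^4$ and all multi-indices with $|\alpha|=q$.
\end{definition}

For $\bx\in[0,1]^{2^k\times2^k}$ let $\bx_{1,1},\bx_{2,1},\bx_{1,2},\bx_{2,2}$ be its four blocks of size $2^{k-1}\times2^{k-1}$, where $\bx_{1,1}$ contains the pixel $(1,1)$.

\begin{definition}\label{de2}
Let $l\in\N$ with $2^l\leq\min\{d_1,d_2\}$. Given $(p,C)$-smooth functions $g_{k,s}:\R^4\to[0,1]$ for $1\leq k\leq l$ and $1\leq s\leq4^{l-k}$, define $f_{k,s}$ on $[0,1]^{2^k\times2^k}$ by $f_{1,s}(\bx)=g_{1,s}(x_{1,1},x_{1,2},x_{2,1},x_{2,2})$ and
\[
f_{k,s}(\bx)=g_{k,s}\big(f_{k-1,4s-3}(\bx_{1,1}),f_{k-1,4s-2}(\bx_{2,1}),f_{k-1,4s-1}(\bx_{1,2}),f_{k-1,4s}(\bx_{2,2})\big).
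\]
For $\bx\in[0,1]^{d_1\times d_2}$ let $m(\bx)$ be the maximum of $f_{l,1}$ over all $2^l\times2^l$ windows of $\bx$. The set $\M(p,C,l)$ of all such functions $m$ is the \textbf{$(p,C)$-smooth hierarchical max-pooling model of level $l$}.
\end{definition}

We put $\bp=p\cdot\min\{p,1\}^{l-1}$, so that $\bp=p$ for $p\geq1$. Throughout, $c,c_1,c_2,\dots$ are positive constants depending only on $p$, $C$ and $l$. The value of $c$ may change from line to line.

\subsection{Convolutional neural networks}
We use convolutional layers with biases and zero padding as in \cite{KKW22}, with activation $\sigma(z)=\max\{z,0\}$ and $2\times2$ filters. Layer $0$ has the single channel $\mathbf C_{1,0}=\bx$. Each of the layers $r=1,\dots,L$ has $K$ channels of size $d_1\times d_2$, given by
\[
\mathbf C_{s,r}(i,j)=\sigma\Big(w_{s,r}+\sum_{s'}\sum_{a,a'\in\{0,1\}}w_{a,a',s',s,r}\cdot\mathbf C_{s',r-1}(i+a,j+a')\Big),
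\]
where entries outside the image are zero. Global max-pooling and a fixed layer with two neurons produce the output:
\begin{equation}\label{net}
o(\bx)=\max_{i,j}\mathbf C_{1,L}(i,j),\qquad
f(\bx)=\beta\cdot\big(2\sigma(o(\bx))-2\sigma(o(\bx)-1)-1\big)\in[-\beta,\beta].
\end{equation}
For $b\in\N$ let $\F_\beta(L,K,b)$ be the class of all such $f$ whose weights and biases lie in $[-1,1]$ and are multiples of $2^{-b}$. For $b=\infty$ all values in $[-1,1]$ are allowed.

We consider two estimates. The first is a (measurably chosen) empirical risk minimizer with output bound one,
\begin{equation}\label{erm}
\hat f_n^{CNN}\in\argmin_{f\in\F_1(L,K,\infty)}\E_n^\varphi(f).
\end{equation}
The second, $\hat f_n^{ad}$, has no tuning parameters. For $n<100$ we set $\hat f_n^{ad}=0$. For $n\geq100$ let
\[
N=\lceil n/2\rceil,\qquad J_n=\lceil\log_4n\rceil,\qquad \beta_j=4^{-j},\qquad n_j=\Big\lfloor\frac{n}{4(j+1)^2}\Big\rfloor\qquad(0\leq j\leq J_n).
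\]
As $\sum_jn_j\leq0.42n$, we can fix disjoint sets $I_j\subseteq\{N+1,\dots,n\}$ of sizes $n_j$.

\medskip\noindent
\textit{Step 1.} For each $j$, obtain $\hat f_j$ from the first $N$ observations by minimizing
\begin{equation}\label{pen}
\E_N^\varphi(f)+432\cdot\frac{LK^2b}{N}\qquad\text{over }L,K,b\in\N\text{ and }f\in\F_{\beta_j}(L,K,b).
\end{equation}
The first term is bounded, so only finitely many networks compete.

\medskip\noindent
\textit{Step 2.} Put $u_j=S_{\beta_j/4}\hat f_j$ and $G_{J_n+1}=0$. For $j=J_n,\dots,0$ let $B_j$ be the set of images on which $\sgn(G_{j+1}+u_j)\neq\sgn G_{j+1}$. If
\begin{equation}\label{test}
\sum_{i\in I_j}\one_{B_j}(\bX_i)\cdot\Big(Y_i\cdot\sgn\hat f_j(\bX_i)-\frac{\beta_j}{64}\Big)>0,
\end{equation}
set $G_j=G_{j+1}+u_j$, and otherwise $G_j=G_{j+1}$. Finally let $\hat f_n^{ad}=G_0$.

\medskip
The function $\hat f_n^{ad}$ is again a CNN: the selected networks run in parallel channels, followed by global max-pooling and one hidden fully connected layer. As in \cite{KL25}, we analyse exact minimizers and do not treat their computation.

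\section{Main Result}
The first two assumptions are those of \cite{KL25}, except that we allow every $p>0$.

\begin{ass}\label{ass1}
$\eta\in\M(p,C,l)$.
\end{ass}
\begin{ass}\label{ass2}
$\PROB\{|f_\varphi^*(\bX)|>\frac12\log n\}\geq1-n^{-1/2}$.
\end{ass}
Our main upper bound needs only the following weakening of Assumption \ref{ass1}.
\begin{ass}\label{ass3}
There are $\omega_0\in(0,1]$, $m\in\M(p,C,l)$ and a measurable function $\omega$ with values in $[\omega_0,1]$ such that $2\eta-1=\omega\cdot(2m-1)$.
\end{ass}
Here a label is drawn according to $m$ and then flipped with probability $(1-\omega(\bx))/2$, which may depend on the whole image in an arbitrary way. Assumption \ref{ass1} is the case $\omega_0=1$. For a probability measure $\mu$ on $[0,1]$ define
\[
\rho_n(\mu)=\sup_{0<t\leq1}\ \min\Big\{A_\mu(t),\ \frac{1}{n\,t^{1+4/\bp}}\Big\}.
\]

\begin{theorem}\label{th1}
Let $p,C>0$, $l,n\in\N$ and $d_1,d_2\geq2^l$.

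\noindent\textbf{a)} There is $c_1=c_1(p,C,l)$ such that every distribution which satisfies Assumption \ref{ass3} and has margin distribution $\mu$ fulfils
\[
\EXP\{\E(\hat f_n^{ad},f^*)\}\leq\frac{c_1}{\omega_0}\cdot\rho_n(\mu).
\]
\textbf{b)} There is $C_0=C_0(p)$ such that the following holds for $C\geq C_0$. Let $\mu$ be any probability measure on $[0,1]$, and let $\mathcal P(\mu)$ be the set of distributions which satisfy Assumption \ref{ass1} and have margin distribution $\mu$. Then every estimate $\hat f_n$ fulfils
\[
\sup_{\PROB\in\mathcal P(\mu)}\EXP\{\E(\hat f_n,f^*)\}\geq\frac1{512}\cdot\rho_n(\mu).
\]
\end{theorem}

Thus, on $\mathcal P(\mu)$, knowing $\mu$, $p$, $C$ and $l$ exactly improves the worst-case risk of $\hat f_n^{ad}$ by at most a constant factor. The next theorem is the sharp form of \eqref{old}.

\begin{theorem}\label{th2}
Suppose Assumption \ref{ass1} holds. Let $c_2,c_3\in\N$ be sufficiently large constants and take $K=c_3$ in \eqref{erm}. There is a constant $c_4$ such that the following holds for all $n>1$.

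\noindent\textbf{a)} With $L=\lceil c_2\,n^{1/(\bp+2)}\rceil$,
\[
\EXP\{\E(\hat f_n^{CNN},f^*)\}\leq c_4\cdot n^{-\frac{\bp}{2\bp+4}}.
\]
\textbf{b)} If Assumption \ref{ass2} holds as well, then with $L=\lceil c_2\,n^{1/(2\bp+4)}\rceil$,
\[
\EXP\{\E(\hat f_n^{CNN},f^*)\}\leq c_4\cdot n^{-\frac{3\bp+4}{4\bp+8}}.
\]
Both bounds also hold for $\hat f_n^{ad}$. If $C\geq C_0(p)$, then in each part the worst-case expected excess risk of every estimate is at least $1/512$ times the stated power of $n$.
\end{theorem}

\begin{remark}
For every $p\geq1$ the exponent in a) is at least twice, and the exponent in b) more than twice, the corresponding one in \eqref{old}. For $p=2$ the exponents $1/8$ and $1/4$ become $1/4$ and $5/8$. The logarithmic factors and the dependence on $d_1,d_2$ disappear. Our output bound differs from that of \cite{KL25}, and we do not claim these rates for their estimate.
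\end{remark}

\begin{remark}
If $\PROB\{0<\Delta\leq t\}\leq a\,t^\alpha$ for all $t>0$, then $A_\mu(t)\leq a\,t^{1+\alpha}$, and Theorem \ref{th1} gives the rate $n^{-\bp(1+\alpha)/((2+\alpha)\bp+4)}$. This is the minimax rate of \cite{ZSZ25}, here attained with cross-entropy loss, adaptively and without logarithms. But $\rho_n(\mu)$ can be small when no such condition helps. If half of the images have margin at most $1/n$ and the others have margin at least $1/2$, then $\rho_n(\mu)\leq c/n$.
\end{remark}

\noindent\textbf{On the proof.}
Sections \ref{se4} and \ref{se5} lead to
\[
\EXP\{D_{\beta_j}(\hat f_j)\}\leq\beta_j\cdot A_\mu(\beta_j)/\omega_0+c\,\beta_j^{-4/\bp}/n ,
\]
so by Lemma \ref{le1} b) one of the $\hat f_j$ is optimal. The difficulty is to profit from it without knowing $j$. Counting misclassifications on test data is too imprecise, because images with margin near zero can cause fluctuations of order $n^{-1/2}$. The offset $\beta_j/64$ in \eqref{test} absorbs these fluctuations. Soft thresholding ensures that a good network changes few decisions on such images and is therefore not rejected because of the offset. This is the content of the following lemma.

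\begin{lemma}\label{le2}
Let $n\geq100$, and apply Step 2 to arbitrary nonrandom measurable functions $f_j$ with $|f_j|\leq\beta_j$ in place of $\hat f_j$. Then for every $j\in\{0,\dots,J_n\}$,
\[
\EXP\{\E(G_0,f^*)\}\leq A_\mu(\beta_j)+996\cdot\frac{D_{\beta_j}(f_j)}{\beta_j}+1400\cdot\frac{(j+1)^2}{n\beta_j}.
\]
\end{lemma}

\section{Approximation error}\label{se4}
It is convenient to describe narrow networks as programs. A \textit{program} acts on finitely many real registers $z_1,\dots,z_r$, which initially hold the input and zeros. Each \textit{step} replaces one register by $a_0+\sum_ia_iz_i$ or by $\sigma(a_0+\sum_ia_iz_i)$, with coefficients $a_i\in[-1,1]$. The sequence of steps does not depend on the input.

\begin{lemma}\label{le3}
Let $g:\R^4\to[0,1]$ be $(p,C)$-smooth and $J\in\N$. There is a program with at most $c$ registers and at most $c\,4^J$ steps which computes a function $\bar g:\R^4\to[0,1]$ with
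\[
\sup_{\bx\in[0,1]^4}|g(\bx)-\bar g(\bx)|\leq c\,2^{-Jp}.
\]
\end{lemma}

This order of approximation is known, see \cite{Y18} and \cite{KL21}. We include a proof because we need bounded weights with no logarithmic loss in depth. It combines bit extraction \citep{BMM98}, the multiplication network of \cite{Y17}, a multiscale expansion as in \cite{S23} and the median device of \cite{Lu21}.

The next result provides a CNN which never has the wrong sign, never overshoots its target, and equals $\pm\beta$ away from the decision boundary. Because of these properties the approximation error is governed by $A_\mu$.

\begin{theorem}\label{th3}
Let $m\in\M(p,C,l)$ and $v=4(2m-1)$, and let $\epsilon\leq\beta\leq1$ be integer powers of $2$. Suppose $L,b\geq c_5\,\epsilon^{-2/\bp}$ and $K\geq c_5$ for a sufficiently large constant $c_5$. Then there is $h\in\F_\beta(L,K,b)$ such that $h(\bx)$ lies between $T_\beta S_\epsilon v(\bx)$ and $T_\beta v(\bx)$ for every $\bx\in[0,1]^{d_1\times d_2}$.
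\end{theorem}

\section{Generalisation error}\label{se5}
By Lemma \ref{le1} a), the variance of the loss difference between $f$ and $f_\beta^*$ is at most a multiple of its mean. This gives the following bound, in the style of complexity regularization \citep{B91}.

\begin{lemma}\label{le4}
Let $0<\beta\leq1$. Let $(f_i)$ be a countable family of measurable functions with $|f_i|\leq\beta$, and let $\sum_ie^{-\kappa_i}\leq1$. Every data-dependent index $\hat\imath$ satisfies
\[
\EXP\{D_\beta(f_{\hat\imath})\}\leq2\cdot\EXP\Big\{\E_n^\varphi(f_{\hat\imath})-\E_n^\varphi(f_\beta^*)+\frac{24\kappa_{\hat\imath}}n\Big\}.
\]
\end{lemma}

It remains to measure the size of our classes. Neither of the following bounds involves $d_1$ or $d_2$.

\begin{lemma}\label{le5}
\textbf{a)} For $b\in\N$ the class $\F_\beta(L,K,b)$ has at most $2^{15LK^2b}$ elements.

\noindent\textbf{b)} If all weights and biases of a network are changed by at most $\tau$ within $[-1,1]$, then the function $o$ in \eqref{net} changes by at most $(10K)^L\tau$ in supremum norm.
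\end{lemma}

So for fixed $K$ a precision of order $L$ bits suffices, and the complexity is of order $L^2$ with no logarithmic factor. Deep networks with bounded weights were used in this way for regression by \cite{OB24}.

\appendix
\section{FURTHER PROOFS}
We use twice that a random variable $V$ with $|V|\leq1$ satisfies
\begin{equation}\label{mgf}
\EXP\{e^V\}\leq\exp(\EXP\{V\}+\EXP\{V^2\}),
\end{equation}
because $e^z\leq1+z+z^2$ for $|z|\leq1$.

\subsection{Proofs of Section 2}
\textbf{Proof of Lemma \ref{le1}.}
Fix an image and put $\ell(z)=\eta\varphi(z)+(1-\eta)\varphi(-z)$ and $e_f=\ell(f)-\ell(f_\beta^*)$, so that $D=\EXP\{e_f\}$. We have
\[
\ell'(z)=\tfrac12(\tanh(z/2)-f^*),\qquad \ell''(z)=\tfrac14(1-\tanh^2(z/2)).
\]
Hence $\ell''\leq1/4$ on $\R$ and $\ell''\geq1/6$ on $[-1,1]$. For later use we note that for $0<\eta<1$,
\begin{equation}\label{eup}
e_f\leq\ell(f)-\ell(f_\varphi^*)\leq\tfrac18(f-f_\varphi^*)^2 .
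\end{equation}
If $|f_\varphi^*|\leq\beta$, then $\ell'(f_\beta^*)=0$ and $\Delta\leq\beta/2$. If $f_\varphi^*>\beta$, then $f\leq f_\beta^*=\beta$ and $-\ell'(\beta)=\frac12(\Delta-\tanh(\beta/2))\geq\frac12(\Delta-\beta/2)_+$. The case $f_\varphi^*<-\beta$ is symmetric. Taylor's formula at $f_\beta^*$ therefore gives
\begin{equation}\label{elow}
e_f\geq\tfrac12(\Delta-\beta/2)_+\cdot|f-f_\beta^*|+\tfrac1{12}(f-f_\beta^*)^2 ,
\end{equation}
and \textbf{a)} follows.

\textbf{b)} Suppose $\Delta\geq\beta/2$ and $f\cdot\sgn f^*\leq\beta/2$. Then $f_\beta^*=\beta\sgn f^*$ by \eqref{logit}, so $|f-f_\beta^*|\geq\beta/2$ and
\begin{equation}\label{large}
e_f\geq\frac\beta4\Big(\Delta-\frac\beta2\Big)+\frac{\beta^2}{48}\geq\frac{\beta\Delta}{24}.
\end{equation}
The images with $\Delta<\beta/2$ contribute at most $A_\mu(\beta)$.

\textbf{c)} By symmetry it suffices to consider an image with $f>\beta/4$ and $f^*<\beta/16$. If $f^*\leq-\beta/2$, then \eqref{large} yields $\beta/16-f^*\leq9\Delta/8\leq27e_f/\beta$. Otherwise $\beta/16-f^*\leq9\beta/16$. Moreover $f_\beta^*\leq\beta/6$ by \eqref{logit}, so \eqref{elow} gives $e_f\geq\beta^2/1728$, that is, $9\beta/16\leq972e_f/\beta$.

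\textbf{d)} Consider an image with $\sgn f\neq\sgn f^*$. If $\Delta\geq\beta/2$, then \eqref{large} applies. If $\Delta<\beta/2$, then $|f-f_\beta^*|\geq|f_\beta^*|\geq2\Delta$, so $\Delta\leq\sqrt{3e_f}$. The Cauchy--Schwarz inequality completes the proof. \hfill$\Box$

\subsection{Proofs of Section 3}
\textbf{Proof of Lemma \ref{le2}.}
Write $R(G)=\E(G,f^*)$. Fix $j$ and condition on $G_{j+1}$, which is independent of the observations with index in $I_j$. On $B_j$, adding $u_j$ changes the sign. Hence on $B_j$ we have $|f_j|>\beta_j/4$, and the new sign is $\sgn f_j$. With
\[
\pi=\PROB\{\bX\in B_j\},\qquad\gamma=\EXP\{\one_{B_j}f^*\sgn f_j\}
\]
we therefore have $R(G_{j+1})-R(G_{j+1}+u_j)=\gamma$. Put $\theta=\beta_j/64$, $\lambda=\theta/2$ and $W=972D_{\beta_j}(f_j)/\beta_j$. Lemma \ref{le1} c) gives $\gamma\geq4\theta\pi-W$, and so
\begin{equation}\label{gam}
\gamma-2\theta\pi\geq(\gamma-W)/2 .
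\end{equation}
Each summand $V$ in \eqref{test} has $\EXP\{V\}=\gamma-\theta\pi$ and $\lambda^2\EXP\{V^2\}\leq2\lambda^2\pi=\lambda\theta\pi$. Let $P_j$ be the conditional probability that \eqref{test} holds. Markov's inequality, \eqref{mgf} for $\pm\lambda V$, and \eqref{gam} give
\[
P_j\leq e^{n_j\lambda\gamma},\qquad 1-P_j\leq e^{-n_j\lambda(\gamma-2\theta\pi)}\leq e^{-n_j\lambda(\gamma-W)/2}.
\]
Since $ze^{-az}\leq1/(ea)$ for $a,z>0$, we get $-\gamma P_j\leq1/(n_j\lambda)$ and $\gamma(1-P_j)\leq W+1/(n_j\lambda)$. This yields two bounds:
\begin{align}
\EXP\{R(G_j)|G_{j+1}\}&=R(G_{j+1})-\gamma P_j\leq R(G_{j+1})+\frac{128}{n_j\beta_j},\label{harm}\\
\EXP\{R(G_j)|G_{j+1}\}&=R(G_{j+1}+u_j)+\gamma(1-P_j)\leq R(G_{j+1}+u_j)+W+\frac{128}{n_j\beta_j}.\label{reset}
\end{align}
Next, $|G_{j+1}|\leq\sum_{i>j}\frac34\beta_i\leq\beta_j/4$. Where $f_j\cdot\sgn f^*>\beta_j/2$, we have $u_j\cdot\sgn f^*>\beta_j/4$, so $G_{j+1}+u_j$ has the correct sign there. Whatever happened in the earlier rounds, Lemma \ref{le1} b) thus gives
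\[
R(G_{j+1}+u_j)\leq A_\mu(\beta_j)+24D_{\beta_j}(f_j)/\beta_j .
\]
Using \eqref{reset} in round $j$ and \eqref{harm} in rounds $j-1,\dots,0$, we obtain
\[
\EXP\{R(G_0)\}\leq A_\mu(\beta_j)+996\cdot\frac{D_{\beta_j}(f_j)}{\beta_j}+\sum_{i=0}^j\frac{128}{n_i\beta_i}.
\]
For $n\geq100$ we have $n\geq4(J_n+1)^2$, hence $n_i\geq n/(8(i+1)^2)$. Together with $\sum_{i\leq j}\beta_i^{-1}\leq\frac43\beta_j^{-1}$ this proves the lemma. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Theorem \ref{th1} a).}
Every excess risk is at most $A_\mu(1)$. If $n<100$ or $A_\mu(1)\leq1/n$, then $A_\mu(1)\leq100\rho_n(\mu)$ and we are done. Otherwise put $w(t)=t^{-1-4/\bp}/n$ and let $j$ be the smallest index with $A_\mu(\beta_j)\leq w(\beta_j)$. Since $w(\beta_{J_n})\geq1$, we have $1\leq j\leq J_n$. By minimality $\rho_n(\mu)\geq w(\beta_{j-1})$. Writing $\beta=\beta_j$, we get
\begin{equation}\label{bal}
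A_\mu(\beta)\leq w(\beta)\leq4^{1+4/\bp}\rho_n(\mu).
\end{equation}
Apply Theorem \ref{th3} with $\epsilon=\beta$ to the function $m$ of Assumption \ref{ass3}. This gives $h\in\F_\beta(L,K,b)$ with $LK^2b\leq c\,\beta^{-4/\bp}$, and here $v=4f^*/\omega$.

If $\Delta\geq\beta/2$, then $|v|\geq2\beta$, so $h=\beta\sgn f^*=f_\beta^*$ and $e_h=0$. If $\Delta<\beta/2$, then $h\cdot f_\varphi^*\geq0$ and $h^2\leq\beta|v|\leq4\beta\Delta/\omega_0$, and \eqref{logit} gives $(f_\varphi^*)^2\leq4\beta\Delta$. So $e_h\leq\beta\Delta/(2\omega_0)$ by \eqref{eup}. Altogether,
\[
D_\beta(h)\leq\beta A_\mu(\beta)/(2\omega_0).
\]
Now assign $\kappa=18LK^2b$ to each member of each class $\F_\beta(L,K,b)$ with $L,K,b\in\N$. By Lemma \ref{le5} a),
\[
\sum e^{-\kappa}\leq\sum_{L,K,b}2^{-3LK^2b}\leq\sum_{L,K,b}2^{-L-K-b}=1 .
\]
The penalty in \eqref{pen} equals $24\kappa/N$. Lemma \ref{le4} for the first $N$ observations, together with a comparison of $\hat f_j$ and $h$ in \eqref{pen}, gives
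\[
\EXP\{D_\beta(\hat f_j)\}\leq2D_\beta(h)+c\,\beta^{-4/\bp}/N\leq\beta A_\mu(\beta)/\omega_0+c\,\beta w(\beta).
\]
We apply Lemma \ref{le2} conditionally on the first $N$ observations and use $(j+1)^2\leq c\,4^{4j/\bp}$. The result is $\EXP\{\E(\hat f_n^{ad},f^*)\}\leq c\,(A_\mu(\beta)/\omega_0+w(\beta))$, and \eqref{bal} finishes the proof. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Theorem \ref{th1} b).}
We use Assouad's method, as in \cite{AT07}, on a family whose members all have margin distribution exactly $\mu$. For $p<1$ the bumps are amplified by composition, as in \cite{SH20}. Fix $t\in(0,1]$ and set $M=\lfloor t^{-1/\bp}\rfloor\geq t^{-1/\bp}/2$.

\textit{The a posteriori probabilities.} Choose an infinitely differentiable nondecreasing function $\zeta$ which equals $-1$ on $(-\infty,0]$, $0$ on $[1/4,3/4]$ and $1$ on $[1,\infty)$. Choose an infinitely differentiable $\Psi:\R^4\to[0,1]$ with $\Psi(0)=1$ and support in $(-1/4,1/4)^4$. Divide $[1/4,3/4]^4$ into $M^4$ equal cubes with interiors $Q_i$ and centres $\by_i$. For $\xi\in\{-1,1\}^{M^4}$ let
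\[
u_\xi(\bz)=\zeta(z_4)+M^{-p}\sum_i\xi_i\Psi(M(\bz-\by_i))\in[-1,1].
\]
The derivatives of orders $q$ and $q+1$ of the second term are bounded by multiples of $M^{-s}$ and $M^{1-s}$. So $u_\xi$ is $(p,C_0)$-smooth for some $C_0=C_0(p)$.

Let $\phi(z)=\sin(\pi z/2)$ if $p\geq1$, and $\phi(z)=\sgn(z)\min\{|z|,1\}^p$ if $p<1$. Define
\[
g_{1,1}=\frac{1+u_\xi}2,\qquad g_{k,1}(\bz)=\frac{1+\phi(2z_1-1)}2\quad(k\geq2),
\]
and let all other $g_{k,s}$ vanish. After enlarging $C_0(p)$, this defines some $\eta_\xi\in\M(p,C_0,l)$. The $(l-1)$-fold composition $\Phi$ of $\phi$ is an odd increasing homeomorphism of $[-1,1]$. Since $\phi(z)\geq z^{\min\{p,1\}}$ on $[0,1]$, we have $\Phi(M^{-p})\geq M^{-\bp}\geq t$.

For $\bz\in[0,1]^4$ let $\bx(\bz)$ be the image with $(x_{1,1},x_{1,2},x_{2,1},x_{2,2})=\bz$ and all other pixels zero. In a window with corner $(i,j)\neq(1,1)$, the fourth argument of $g_{1,1}$ is $x_{i+1,j+1}=0$. There $u_\xi=-1$ and hence $f_{l,1}=0$. Consequently
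\[
2\eta_\xi(\bx(\bz))-1=\Phi(u_\xi(\bz)).
\]

\textit{The distribution of $\bX$.} For $r\in[0,1]$ let $\bz_0(r)=(0,0,0,z)$, where $z$ is the smallest number in $[3/4,1]$ with $\Phi(\zeta(z))=r$. For $r\in[0,t]$ let $\bz_i(r)\in Q_i$ be the first point $\bz$ on the ray from $\by_i$ in direction $(1,0,0,0)$ with $\Phi(M^{-p}\Psi(M(\bz-\by_i)))=r$. These points exist by continuity. They are monotone in $r$, hence measurable. The function $2\eta_\xi-1$ equals $r$ at $\bx(\bz_0(r))$ and $\xi_ir$ at $\bx(\bz_i(r))$. Put
\[
a=\min\{A_\mu(t),M^4/(8nt)\}
\]
and choose $\vartheta\in[0,1]$ with $a=\vartheta A_\mu(t)$. Draw $r$ from $\mu$. If $r\leq t$, then with probability $\vartheta$ set $\bX=\bx(\bz_i(r))$ for a uniformly chosen $i\in\{1,\dots,M^4\}$. In all other cases set $\bX=\bx(\bz_0(r))$. Together with $\eta_\xi$ this defines $\PROB_\xi\in\mathcal P(\mu)$. Neither the law of $\bX$ nor $\Delta(\bX)$ depends on $\xi$. The disjoint sets $\mathcal X_i=\bx(Q_i)$ satisfy $\EXP\{\Delta\one_{\mathcal X_i}\}=a/M^4$, and $\Delta\leq t$ almost surely on $\mathcal X_i$.

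\textit{The testing bound.} Let $\xi$ and $\xi'$ differ only in coordinate $i$. The squared Hellinger distance is
\[
\int\big(\sqrt{d\PROB_\xi}-\sqrt{d\PROB_{\xi'}}\big)^2=2\,\EXP\{\one_{\mathcal X_i}(1-\sqrt{1-\Delta^2})\}\leq\frac{2ta}{M^4}\leq\frac1{4n}.
\]
It is subadditive over products and dominates the squared total variation distance. So the two laws of the sample have total variation distance at most $1/2$. Let $R_i(f,\xi)=\EXP\{\Delta\one_{\mathcal X_i}\one_{\{\sgn f\neq\xi_i\}}\}$. For every $f$ we have $R_i(f,\xi)+R_i(f,\xi')=a/M^4$, and therefore
\[
\EXP_\xi\{R_i(\hat f_n,\xi)\}+\EXP_{\xi'}\{R_i(\hat f_n,\xi')\}\geq\frac a{2M^4}.
\]
Under $\PROB_\xi$ the excess risk of $f$ is at least $\sum_iR_i(f,\xi)$. Summing over $i$ and averaging over $\xi$ gives
\[
\max_\xi\EXP_\xi\{\E(\hat f_n,f^*)\}\geq\frac a4\geq\frac1{512}\min\Big\{A_\mu(t),\frac1{n\,t^{1+4/\bp}}\Big\}.
\]
Take the supremum over $t$. \hfill$\Box$

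\bigskip\noindent
\textbf{Proof of Theorem \ref{th2}.}
Let $\delta=1$ in a) and $\delta=n^{-1/2}$ in b), and put $t=(n\delta)^{-\bp/(2\bp+4)}$. In both parts the asserted rate is $\delta t$, and
\[
L=\lceil c_2t^{-2/\bp}\rceil,\qquad t^{-4/\bp}/n=\delta t^2 .
\]
For the upper bounds we may assume $n\geq e^4$. Then, by \eqref{logit},
\begin{equation}\label{delta}
\PROB\{\Delta\leq1/2\}\leq\PROB\{|f_\varphi^*|<2\}\leq\delta .
\end{equation}
Fix an infinitely differentiable nondecreasing $\psi:\R\to[0,1]$ with $8\psi(z)-4=\log(z/(1-z))$ whenever this logarithm lies in $[-2,2]$. The function $\psi$ commutes with maxima. By the chain rule and the derivative bounds at the start of the proof of Lemma \ref{le3}, $\psi\circ g_{l,1}$ is $(p,c)$-smooth. Hence $m=\psi\circ\eta\in\M(p,c,l)$.

Apply Theorem \ref{th3} to $m$ with $\beta=1$ and with the power $\epsilon$ of $2$ in $(t/2,t]$. For large $c_2,c_3$ we obtain $h\in\F_1(L,K,\infty)$. If $|f_\varphi^*|\geq1+\epsilon$, then $v$ has the sign of $f_\varphi^*$ and $|v|\geq1+\epsilon$, so $h=f_1^*$. Otherwise $v=f_\varphi^*$ and $|h-f_\varphi^*|\leq\epsilon$. By \eqref{eup} and \eqref{delta}, $D_1(h)\leq\delta t^2/8$.

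Round the weights of $\hat f_n^{CNN}$ to multiples of $2^{-b}$, where $b=\lceil\log_2(2n(10K)^L)\rceil$. By Lemma \ref{le5} b), the resulting $\tilde f\in\F_1(L,K,b)$ is within $1/n$ of $\hat f_n^{CNN}$ in supremum norm. Since $\varphi$ is $1$-Lipschitz, $D_1$ and $\E_n^\varphi$ change by at most $1/n$. As $L$ is at least a positive power of $n$, we have $b\leq cL$. Lemma \ref{le4} with $\kappa=15LK^2b$ and the inequality $\E_n^\varphi(\tilde f)\leq\E_n^\varphi(h)+1/n$ give
\[
\EXP\{D_1(\hat f_n^{CNN})\}\leq2D_1(h)+\frac{3+cL^2}n\leq c\,\delta t^2 .
\]
Lemma \ref{le1} d), Jensen's inequality and \eqref{delta} yield $\EXP\{\E(\hat f_n^{CNN},f^*)\}\leq c\,\delta t$.

For $r\leq t/2$ we have $A_\mu(r)\leq\delta t$ by \eqref{delta}, and for $r>t/2$ we have $r^{-1-4/\bp}/n\leq c\,\delta t$. So $\rho_n(\mu)\leq c\,\delta t$, and Theorem \ref{th1} a) gives the bounds for $\hat f_n^{ad}$.

Finally let $\mu$ put mass $\delta$ at $t$ and mass $1-\delta$ at $1$. Then $\rho_n(\mu)\geq\delta t$. In case b) all members of $\mathcal P(\mu)$ satisfy Assumption \ref{ass2}, because $|f_\varphi^*|=\infty$ where $\Delta=1$. Theorem \ref{th1} b) gives the lower bounds. \hfill$\Box$

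\subsection{Proofs of Section 4}
\textbf{Proof of Lemma \ref{le3}.}
The Taylor polynomial of $g$ of degree $q$ at any point $\by$ differs from $g(\bz)$ by at most $c\|\bz-\by\|^p$. It is therefore bounded by $c$ on $\by+[0,1]^4$. By equivalence of norms on polynomials, all derivatives of $g$ of order at most $q$ are bounded by $c$. In particular
\begin{equation}\label{hoelder}
|g(\by)-g(\bz)|\leq c\|\by-\bz\|^{\min\{p,1\}} .
\end{equation}
With a few spare registers, a bounded number of steps computes $2z$, $|z|$, $[z]=\sigma(z)-\sigma(z-1)$, and the maximum or minimum of two registers. Multiplication by $2^i$ takes $O(i)$ steps.

\textit{Step 1: Reduction to good points.} Call $\by\in[0,1)^4$ \textit{good} if every $2^Jy_i$ has fractional part less than $8/9$. For $\bx\in[0,1]^4$ and $\nu=0,\dots,8$ put
\[
\by^{(\nu)}=\frac\bx2+\frac{\nu2^{-J}}9(1,1,1,1)\in[0,1)^4 .
\]
Then $g(\bx)=g_\nu(\by^{(\nu)})$ for a $(p,2^pC)$-smooth function $g_\nu:\R^4\to[0,1]$. Each of the four coordinates violates the condition for exactly one $\nu$, so at least five of the nine points are good. It thus suffices to approximate each $g_\nu$ within $c2^{-Jp}$ at good points. The median $z$ of the nine results is then equally close to $g(\bx)$. It is computed by a fixed number of maxima and minima, and we output $\bar g=[z]$.

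\textit{Step 2: Expansion with bounded integer coefficients.} For $\by\in[0,1)^4$ let $\bk_j=\lfloor2^j\by\rfloor$ and $\bz_j=2^j\by-\bk_j\in[0,1)^4$. We construct integers $a_{j,\alpha}(\bk)$ with $|a_{j,\alpha}(\bk)|\leq c$ such that
\[
P_j(\by)=\sum_{i=0}^j2^{-ip}\sum_{|\alpha|\leq q}a_{i,\alpha}(\bk_i)\,\bz_i^\alpha\qquad\text{satisfies}\qquad|g_\nu-P_j|\leq c2^{-jp}.
\]
Start from $P_{-1}=0$. On a cube $\{\bk_j=\bk\}$ the function $P_{j-1}$ is a polynomial of degree at most $q$. Let $Q$ be the Taylor polynomial of $g_\nu$ at $2^{-j}\bk$. Write $2^{jp}(Q-P_{j-1})$ as a polynomial in $\bz_j$, and round its coefficients to integers $a_{j,\alpha}(\bk)$. Then
\[
|g_\nu-P_j|\leq|g_\nu-Q|+\binom{q+4}4 2^{-jp}\leq c2^{-jp},
\]
with a constant which does not depend on the earlier levels. By this bound for $j-1$ (or by $|g_\nu|\leq1$ if $j=0$), the polynomial $2^{jp}(Q-P_{j-1})$ is bounded by $c$ on the cube. So its coefficients are bounded as well.

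\textit{Step 3: Computing $\bk_j$ and $\bz_j$.} We have $\bk_0=0$ and $\bz_0=\by$. In each coordinate, $k_j=2k_{j-1}+e$ and $z_j=2z_{j-1}-e$, where $e=\one_{\{z_{j-1}\geq1/2\}}$. For good $\by$ and $1\leq j\leq J$, the number $z_{j-1}$ does not lie in $(1/2-2^{-J-4},1/2)$. Otherwise the fractional part of $2^{J-j+1}z_{j-1}$, which is that of $2^Jy$, would exceed $15/16$. Hence $e=[1+2^{J+4}(z_{j-1}-1/2)]$, and each level takes $O(J)$ steps.

\textit{Step 4: Computing the coefficients.} Encode $\bk_j=(k^{(1)},\dots,k^{(4)})$ by $u=2^jk^{(1)}+k^{(2)}$ and $u'=2^jk^{(3)}+k^{(4)}$, both in $\{0,\dots,4^j-1\}$. Each $a_{j,\alpha}$ is a signed sum of at most $c$ tables $\tau(u,u')\in\{0,1\}$. For one such table let
\[
w_i=\sum_{i'=0}^{4^j-1}\tau(i,i')\,4^{-i'}\in[0,4/3].
\]
Starting from $w=0$, perform for $i=0,\dots,4^j-1$ the assignments
\[
w\leftarrow w+w_i\,\sigma(1-|u|),\qquad u\leftarrow u-1 .
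\]
Afterwards $w=w_u$ for the initial value of $u$. Then, starting from $z=0$, repeat $4^j$ times
\[
e\leftarrow[2w-1],\qquad z\leftarrow z+\sigma(e-|u'|),\qquad w\leftarrow4(w-e),\qquad u'\leftarrow u'-1 .
\]
If the leading base-$4$ digit of $w$ is $0$, then $w\leq1/3$, and otherwise $w\geq1$. So $e$ runs through the digits of $w_u$, and at the end $z=\tau(u,u')$ for the initial values. This takes $O(4^j)$ steps.

\textit{Step 5: Products.} Let $\Lambda_i$ be the $i$-fold composition of $z\mapsto2\min\{z,1-z\}$. The function $z-\sum_{i=1}^R4^{-i}\Lambda_i(z)$ interpolates $z^2$ linearly between the multiples of $2^{-R}$ \citep{Y17}, so its error on $[0,1]$ is at most $4^{-R}$. Take $R=\lceil Jp\rceil$, use $zz'=2(\frac{z+z'}2)^2-\frac{z^2}2-\frac{z'^2}2$, and apply $[\,\cdot\,]$ after each multiplication. This computes each product $\tau(u,u')\,\bz_j^\alpha$ within $c2^{-Jp}$ in at most $cJ$ steps.

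We process the terms of $P_J$ one after another, add them to a running sum, and reuse the registers. The error is at most $c2^{-Jp}\sum_j2^{-jp}\leq c2^{-Jp}$, and the number of steps is at most $c\sum_{j=0}^J(4^j+J)\leq c4^J$. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Theorem \ref{th3}.}
A CNN can run a program at all pixels simultaneously. We store a register $z$ in two channels $\sigma(z)$ and $\sigma(-z)$. Each step is then one layer with weights in $[-1,1]$. So is each of the \textit{shifts} $z(i,j)\leftarrow z(i+1,j)$ and $z(i,j)\leftarrow z(i,j+1)$, in which zeros enter at the border.

Replace every $g_{k,s}$ in Definition \ref{de2} by $\bar g_{k,s}$ from Lemma \ref{le3}, and call the resulting functions $\bar f_{k,s}$ and $\bar m$. By \eqref{hoelder}, the errors $e_k=\max_s\|\bar f_{k,s}-f_{k,s}\|_\infty$ satisfy $e_1\leq c2^{-Jp}$ and $e_k\leq c\,e_{k-1}^{\min\{p,1\}}+c2^{-Jp}$. Thus $\|\bar m-m\|_\infty\leq e_l\leq c2^{-J\bp}$. Choose the smallest $J\in\N$ for which the last bound is at most $\epsilon/32$. Then $4^J\leq c\,\epsilon^{-2/\bp}$.

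For each $(k,s)$ we fill a register whose entry $(i,j)$ is the value of $\bar f_{k,s}$ on the $2^k\times2^k$ window with corner $(i,j)$, whenever this window lies in the image. To do so, we copy the four relevant registers of level $k-1$ (the input if $k=1$), shift the copies by $0$ or $2^{k-1}$ pixels in each direction, and run the program for $\bar g_{k,s}$. Let $z$ be the register for $(l,1)$. All its entries lie in $[0,1]$. Shifting the constant $1$ by $2^l-1$ pixels in both directions produces the indicator $\chi$ of the admissible corners. The channel $\sigma(z+\chi-1)$ equals $z$ at these corners and zero elsewhere, so its maximum is $\bar m$.

This network has $L_0\leq c\,\epsilon^{-2/\bp}$ layers and $K_0\leq c$ channels. Round its weights to multiples of $2^{-b_0}$, where
\[
b_0=\lceil L_0\log_2(10K_0)+\log_2(32/\epsilon)\rceil\leq c\,\epsilon^{-2/\bp}.
\]
By Lemma \ref{le5} b), the maximum $o$ of the last channel now satisfies $\|o-m\|_\infty\leq\epsilon/16$. Hence $|8o-4-v|\leq\epsilon/2$.

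Before pooling, we apply to this channel the nondecreasing function
\[
z\mapsto\frac12+\frac1{2\beta}\,T_\beta S_{\epsilon/2}(8z-4)\in[0,1].
\]
This takes $O(1+\log(1/\epsilon))$ steps whose coefficients are multiples of $\epsilon/2$, so no further rounding is needed. The function commutes with the maximum. Thus \eqref{net} yields $h=T_\beta S_{\epsilon/2}(8o-4)$. Since $|8o-4-v|\leq\epsilon/2$, the number $S_{\epsilon/2}(8o-4)$ lies between $S_\epsilon v$ and $v$, which proves the claim. Larger values of $L$ and $K$ are reached by adding identity layers and zero channels, and the classes increase with $b$. \hfill$\Box$

\subsection{Proofs of Section 5}
\textbf{Proof of Lemma \ref{le4}.}
Let $U=\varphi(Yf_i(\bX))-\varphi(Yf_\beta^*(\bX))$. Then $|U|\leq|f_i-f_\beta^*|\leq2$ and $\EXP\{U\}=D_\beta(f_i)$. By Lemma \ref{le1} a), $\EXP\{U^2\}\leq12D_\beta(f_i)$. So \eqref{mgf} gives $\EXP\{e^{-U/24}\}\leq e^{-D_\beta(f_i)/48}$. By independence,
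\[
Z_i=\frac n{48}D_\beta(f_i)-\frac n{24}\big(\E_n^\varphi(f_i)-\E_n^\varphi(f_\beta^*)\big)-\kappa_i
\]
satisfies $\EXP\{e^{Z_i}\}\leq e^{-\kappa_i}$. Jensen's inequality yields $\exp(\EXP\{Z_{\hat\imath}\})\leq\sum_i\EXP\{e^{Z_i}\}\leq1$. Hence $\EXP\{Z_{\hat\imath}\}\leq0$, which is the assertion. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Lemma \ref{le5}.}
\textbf{a)} There are at most $L(4K^2+K)\leq5LK^2$ parameters, and each takes $2^{b+1}+1\leq2^{3b}$ values.

\textbf{b)} By induction, all entries in layer $r$ of either network lie in $[0,(4K+1)^r]$. The largest difference $e_r$ between corresponding entries of layer $r$ satisfies $e_0=0$ and
\[
e_r\leq4Ke_{r-1}+\tau\big(4K(4K+1)^{r-1}+1\big)\leq(4K+1)e_{r-1}+\tau(4K+1)^r .
\]
Therefore $e_L\leq L(4K+1)^L\tau\leq(10K)^L\tau$. Taking the maximum over all pixels does not increase this difference. \hfill$\Box$

\end{document}
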